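# The Price of Truthfulness in Fair Portfolio Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the portfolio design model of Diana et al., a firm offers $p$ products to $n$ consumers, and each consumer holds the best product within her risk tolerance. The model takes these tolerances as known. We ask how much additional regret is unavoidable when consumers report them and may lie.

Our main result is that the best approximation ratio of a truthful randomized mechanism for population regret is $\Theta(p)$: it lies between $(p+2)/4$ and $13p+1$. The same order holds for *ex ante* minmax fairness with any fixed number of groups. For arbitrarily many groups we give a polynomial-time truthful mechanism with ratio $O(p\log(2p)\log n)$. When each consumer forms her own group, a truthful lottery is exactly optimal, whereas for fixed $p$ every deterministic truthful mechanism loses a factor $\Omega(n/\log n)$.

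## 1 Introduction

Diana et al. [1] study a firm that serves a large population with a short menu of portfolios. A consumer can hold any product whose risk is within her tolerance, and her *regret* is the return she gives up relative to a portfolio built for her alone. They give algorithms that minimize the average regret of the population or of the worst-off group.

In practice, a firm learns tolerances by asking, and consumers can profit from answering falsely. Describe each consumer by the return of her ideal portfolio, and suppose that six consumers have values $5,19,20,20,20,20$. The best menu of two products is $\{5,19\}$, with total regret 4. If one consumer of value 20 reports 18, the best menu becomes $\{18,20\}$. She then buys the product 20, and her regret disappears. With a single group the fair objectives coincide with population regret, so they can be manipulated too. We ask how close to optimal a firm can come if no consumer is to gain by lying.

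**Related Work.** We know of no earlier treatment of incentives in the model of [1]. The nearest literature concerns strategyproof location of $k$ facilities on a line, where an agent's cost is her distance to the closest facility [2]. For total cost, randomized mechanisms achieve a constant ratio for two facilities [3] and, by recent work, for three [4, 5]. For general $k$, the best guarantee we know of is the ratio $n$ of the Equal Cost mechanism of Fotakis and Tzamos [6]. Ratio $4k$ is possible if agents can be forced to use the facilities opened at their reports [7]. The randomized lower bounds we know of are constants, such as $(1+\sqrt2)/2$ for two facilities [8].

These results do not apply here, because regret is not a distance: a product slightly above a consumer's tolerance is useless to her. For this one-sided problem we determine the order of the optimal ratio for every number of products, without restricting what consumers may buy.

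Several of our ingredients have precedents. Discarding utility to obtain truthfulness is the idea behind money burning [9] and partial allocation [10]. Theorem 4 adapts the cost equalization of [6]. Section 4.1 uses a priority related to the radii of Mettu and Plaxton [11], a divisor method of apportionment [12], and systematic sampling [13]. Claim 1 is a lattice argument in the style of Topkis [14].

**Our Results and Techniques.** In Section 2, we show that a lottery can lower consumers' expected returns to any monotone target without using extra products. This reduces mechanism design to deciding what return to promise each consumer. In Section 3.1, we prove the lower bound $(p+2)/4$. In Section 3.2, we obtain ratio $13p+1$ by promising each consumer the least she would get from an optimal menu if any set of other reports were replaced by her own. In Section 4.1, we give an efficient mechanism whose fairness guarantee has no dependence on the number of groups. In Section 4.2, we separate randomized from deterministic mechanisms for singleton groups.

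Two questions remain open. The mechanism of Section 3.2 enumerates subsets of consumers, and we do not know whether ratio $O(p)$ is attainable in polynomial time. We also do not know whether the logarithmic factors are needed when there are many groups.

## 2 Model and Preliminaries

### 2.1 Menus and Regret

Let $r(\tau)$ be the best expected return available at risk $\tau$, with $r(0)=0$ for cash. We assume that $r$ is continuous and strictly increasing on the range of tolerances, as a Markowitz frontier with cash is until it flattens. We may then describe both consumers and products by returns. Consumer $i$ has *type* $x_i=r(\tau_i)\in[0,B]$, and $S=(x_1,\dots,x_n)$ is the *profile*. Ratios are unaffected by scaling, so we ignore the bound $B$ when constructing examples.

A *menu* $\mathbf c$ is a set of at most $p$ points of $[0,B]$. Cash is always available, so the return and the regret of type $y$ are

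$$u_{\mathbf c}(y)=\max\{c\in\mathbf c\cup\{0\}:c\le y\},\qquad R_y(\mathbf c)=y-u_{\mathbf c}(y).$$

A *lottery* $\mathcal C$ is a distribution over menus, and $u_{\mathcal C}$ and $R_y(\mathcal C)$ denote expectations. For positive weights $\mathbf w$, let

$$\mathcal R(S,\mathbf w,p)=\min_{\mathbf c}\sum_i w_iR_{x_i}(\mathbf c).$$

*Population regret* is the case $w_i=1/n$. Given a partition into groups $G_1,\dots,G_g$, let $R_{G_k}$ be the average regret in $G_k$. The *ex post* and *ex ante* fair optima of [1] are

$$\mathcal R_{\rm fair}(S,p)=\min_{\mathbf c}\max_kR_{G_k}(\mathbf c),\qquad \widehat{\mathcal R}_{\rm fair}(S,p)=\min_{\mathcal C}\max_kR_{G_k}(\mathcal C).$$

We write $y_1<\dots<y_m$ for the distinct positive types in $S$, and set $y_0=0$.

### 2.2 Truthful Mechanisms

Weights and groups are public, types are private, and there are no payments. A *mechanism* $\mathcal M$ maps the reported profile to a lottery. It is *truthful* if

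$$u_{\mathcal M(S)}(x_i)\ge u_{\mathcal M(S')}(x_i)$$

whenever $S'$ differs from $S$ only in coordinate $i$. It has *ratio* $\alpha$ for an objective if, on every profile, its output has value at most $\alpha$ times the optimum.

This definition treats the products as public funds: once the menu is drawn, each consumer chooses from it according to her true type. Every realized menu has at most $p$ products, and no consumer ever exceeds her tolerance.

### 2.3 From Promises to Lotteries

All of our mechanisms use the following consequence of one-sidedness.

**Lemma 1.** *Let $f:[0,B]\to\mathbb R_{\ge0}$ be non-decreasing, and suppose that some lottery gives every consumer $i$ return at least $f(x_i)$. Then there is a lottery $\mathcal C$ with*

$$u_{\mathcal C}(x_i)=f(x_i)\ \text{ for all } i,\qquad u_{\mathcal C}(y)\le f(y)\ \text{ for all } y.$$

*It can be computed from the values $f(x_i)$ in polynomial time.*

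*Proof.* Raise each product of the given lottery to the nearest point of $\{y_1,\dots,y_m\}$ at or above it, and discard products above $y_m$. No consumer loses.

Now process $j=1,\dots,m$. Assume that expected returns equal $f$ at $y_1,\dots,y_{j-1}$ and are at least $f$ at the other types. Consider replacing the product $y_j$, whenever it is offered, by $y_{j+1}$ (or deleting it if $j=m$). This leaves lower types unaffected and does not hurt higher types. It reduces the expected return of $y_j$ to that of $y_{j-1}$, which is at most $f(y_j)$. Making the replacement with a suitable probability therefore gives equality at $y_j$.

The final lottery offers products only at $y_1,\dots,y_m$. Any $y\ge y_1$ has the same return as the highest $y_j\le y$, and any $y<y_1$ has return 0. Hence $u_{\mathcal C}\le f$.

For computation, view a menu as a source-to-sink path in an acyclic graph whose node $(j,s)$ means that the $s$-th product is $y_j$. Lotteries correspond to unit flows, and each $u_{\mathcal C}(y_j)$ is linear in the flow. Solve the resulting linear feasibility problem and decompose the flow into paths. ∎

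**Definition 1.** A *promise rule* assigns to each profile $S$ a function $f_S:[0,B]\to\mathbb R_{\ge0}$ such that:

1. $f_S$ is non-decreasing;
2. some lottery gives every consumer $i$ return at least $f_S(x_i)$;
3. $f_{S'}(x_i)\le f_S(x_i)$ whenever $S'$ differs from $S$ only in coordinate $i$.

**Lemma 2.** *For every promise rule there is a truthful mechanism that gives each consumer $i$ expected return exactly $f_S(x_i)$.*

*Proof.* Let $\mathcal M(S)$ be the lottery of Lemma 1 for $f_S$. Then

$$u_{\mathcal M(S')}(x_i)\le f_{S'}(x_i)\le f_S(x_i)=u_{\mathcal M(S)}(x_i).\qquad∎$$

## 3 Truthfulness Absent Fairness

### 3.1 A Linear Lower Bound

In the example of the introduction, one member of a crowd obtained a second product for the crowd by reporting a lower type. We now give this option to about $p/2$ crowds. A truthful mechanism must deny each crowd the benefit of using it. It is then forced to impose regret on many crowds in a profile where the optimum imposes regret on only one.

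**Theorem 1.** *For every $p$, every truthful mechanism has ratio at least $(p+2)/4$ for population regret. A lower bound of $\Omega(p)$ already holds with $n=O(p^3)$ consumers.*

*Proof.* Let $t=\lceil p/2\rceil$, let $K\ge2$ be an integer, and put $N=K^2$ and $c_v=2Kv$. For each $v\in[t]$, the *zone* $(c_{v-1},c_v]$ contains:

- a crowd of $N$ consumers at $c_v$;
- one consumer at $c_v-1/N$;
- one *mover*, who is either *home* at $c_v$ or *away* at $c_v-1/K$.

If $p$ is even, add a zone $t+1$ with a single consumer at $c_{t+1}$. For nonempty $T\subseteq[t]$, let $S_T$ be the profile in which exactly the movers in $T$ are home. We measure total regret.

The optimum for $S_T$ is at most $\Lambda=1+t/K$. To see this, choose $a\in T$ and serve its zone with the single product $c_a-1/N$. Serve each other zone $v\le t$ with $c_v-1/K$ and $c_v$, and serve the extra consumer, if there is one, exactly.

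Suppose that $\mathcal M$ is truthful with ratio $\alpha$. Call a menu *bad* if its total regret on $S_T$ is at least $K$. By Markov's inequality, $\mathcal M(S_T)$ draws a bad menu with probability at most $\varepsilon=\alpha\Lambda/K$.

A menu that is not bad has a product in every zone, at or below the lowest consumer of that zone. The first $t$ zones thus share at most $2t-1$ products, so some zone $v\le t$ has exactly one. Its mover is home, since otherwise its crowd would have total regret at least $N/K=K$. Moreover, type $c_v$ has regret at least $1/N$. Writing $\rho_T(v)=R_{c_v}(\mathcal M(S_T))$, we obtain

$$\sum_{v\in T}\rho_T(v)\ge\frac{1-\varepsilon}{N}.\tag{1}$$

For $a\ne v$, mover $v$ has type $c_v$ in $S_{\{a,v\}}$ and can produce $S_{\{a\}}$ by lying. Truthfulness gives $\rho_{\{a\}}(v)\ge\rho_{\{a,v\}}(v)$. Sum the regret of all crowds over the $t$ profiles $S_{\{a\}}$, and apply (1) to every singleton and every pair:

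$$t\alpha\Lambda\ \ge\ N\sum_{a}\sum_v\rho_{\{a\}}(v)\ \ge\ (1-\varepsilon)\left(t+\binom t2\right).$$

Substituting for $\varepsilon$ and rearranging yields

$$\alpha\ge\frac{t+1}{2(1+t/K)^2}.$$

Letting $K\to\infty$ proves the first statement, and taking $K=2t$ proves the second. ∎

### 3.2 A Matching Mechanism

The lower bound suggests treating every report as a possible lie by a consumer of some other type. Fix the weights $\mathbf w$. For $A\subseteq[n]$, let $S^{A\to y}$ be the profile in which the members of $A$ have their types replaced by $y$. Define

$$f_S(y)=\inf\left\{u_{\mathbf d}(y):\ A\subseteq[n],\ \ \mathbf d\text{ minimizes weighted regret on }S^{A\to y}\right\}.\tag{2}$$

**Lemma 3.** *Equation (2) defines a promise rule.*

*Proof.* For property 1, let $y<z$ and let $\mathbf d$ be optimal for $S^{A\to z}$. We show that $f_S(y)\le u_{\mathbf d}(z)$. This is clear if $u_{\mathbf d}(z)\ge y$. Otherwise $u_{\mathbf d}(y)=u_{\mathbf d}(z)$. Moving $A$ from $z$ to $y$ then preserves the total weighted return of $\mathbf d$ and increases that of no menu. So $\mathbf d$ is optimal for $S^{A\to y}$, and $f_S(y)\le u_{\mathbf d}(y)=u_{\mathbf d}(z)$.

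Property 2 follows by taking $A=\emptyset$.

For property 3, observe that $S^{A\to x_i}=(S')^{A\cup\{i\}\to x_i}$. Every value in the infimum defining $f_S(x_i)$ therefore also appears in the one defining $f_{S'}(x_i)$. ∎

It remains to show that these promises are not too small. Different consumers are judged against different profiles, so their losses could accumulate. The next lemma shows that the consumers of any one product lose only a constant multiple of the optimum in total.

**Lemma 4.** *Let $\mathbf c$ be optimal for $S$, let $b\in\mathbf c$, and let $Q=\{i:u_{\mathbf c}(x_i)=b\}$. Then*

$$\sum_{i\in Q}w_i\bigl(b-f_S(x_i)\bigr)\le13\,\mathcal R(S,\mathbf w,p).$$

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *For every $p$ and all positive weights, there is a truthful mechanism with ratio at most $13p+1$ for weighted regret. In particular, the optimal truthful ratio for population regret is $\Theta(p)$.*

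*Proof.* Apply Lemma 2 to the rule (2), and let $\mathbf c$ be optimal for $S$. Consumer $i$ has expected regret

$$R_{x_i}(\mathbf c)+\bigl(u_{\mathbf c}(x_i)-f_S(x_i)\bigr).$$

The first terms have weighted sum $\mathcal R(S,\mathbf w,p)$. The second term vanishes for consumers who hold cash under $\mathbf c$. Lemma 4 bounds its weighted sum for each of the at most $p$ products. The matching lower bound is Theorem 1. ∎

## 4 Truthfulness with Group Fairness

Theorem 1 holds for the *ex ante* objective with any number of groups: put the construction in one group and give all other consumers type 0. In the other direction, apply Theorem 2 with $w_i=1/|G_k|$ for $i\in G_k$. Weighted regret is then the sum of the group regrets, and its optimum is at most $g\,\widehat{\mathcal R}_{\rm fair}(S,p)$. This proves the following.

**Corollary 1.** *The optimal truthful ratio for ex ante fairness with $g$ groups lies between $(p+2)/4$ and $g(13p+1)$.*

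In Section 4.1 we replace the factor $g$ by logarithms. In Section 4.2 we treat groups of size one.

### 4.1 An Efficient Mechanism for Any Number of Groups

Below, an *interval* is a set $(a,y]$ with $0\le a<y\le B$, and a *family* is a finite collection of pairwise disjoint intervals. We build promises from the identity

$$u_{\mathcal C}(y)=\int_0^y\Pr_{\mathbf c\sim\mathcal C}\bigl[\mathbf c\cap(a,y]\ne\emptyset\bigr]\,da.\tag{3}$$

The *priority* of $I=(a,y]$ is

$$\pi_S(I)=\max_k\ \frac1{|G_k|}\sum_{i\in G_k:\ x_i\in I}(x_i-a).$$

If a menu has no product in $I$, the maximizing group has regret at least $\pi_S(I)$.

Think of the $p$ products as $p^2$ shares, each worth probability $1/p$. Every interval $I$ makes $p$ *bids*, of values $h\,\pi_S(I)$ for $h=1,\dots,p$. A bid of $I$ with value $\beta$ is *safe* if $\beta>0$ and every family containing $I$ makes at most $p^2$ bids of value at least $\beta$. Define

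$$\phi_S(I)=\frac{\text{number of safe bids of }I}{p},\qquad f_S(y)=\int_0^y\phi_S\bigl((a,y]\bigr)\,da.\tag{4}$$

**Lemma 5.** *Equation (4) defines a promise rule.*

*Proof.* When $\pi_S(I)>0$, exactly $p-h+1$ bids of $I$ are at least as large as its $h$-th bid. A safe bid therefore stays safe if the priority of $I$ rises, if the priorities of intervals disjoint from $I$ fall, or if fewer intervals are disjoint from $I$.

Enlarging $I$ can only raise its priority and remove competitors. Thus $\phi_S$ is monotone under inclusion, which gives property 1.

For property 3, let $I=(a,x_i]$. Any lie by consumer $i$ weakly lowers the priority of $I$ and weakly raises the priority of every interval disjoint from $I$. Hence $\phi_{S'}(I)\le\phi_S(I)$, and we integrate over $a$.

For property 2, note that every family $\mathcal F$ satisfies $\sum_{I\in\mathcal F}\phi_S(I)\le p$. This follows by applying the definition of safety to the smallest safe bid in $\mathcal F$, if there is one. Let $Y_j$ be the largest such sum over families inside $(0,y_j]$. Then $0=Y_0\le\dots\le Y_m\le p$, and

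$$Y_j-Y_l\ge\phi_S\bigl((y_l,y_j]\bigr)\qquad\text{for } l<j.$$

Draw $\xi$ uniformly from $(0,1]$, and offer $y_j$ exactly when $(Y_{j-1},Y_j]$ meets $\xi+\mathbb Z$. This menu has at most $p$ products. If $y_l\le a<y_{l+1}\le y_j$, it meets $(a,y_j]$ with probability

$$\min\{1,Y_j-Y_l\}\ge\phi_S\bigl((y_l,y_j]\bigr)\ge\phi_S\bigl((a,y_j]\bigr).$$

Property 2 now follows from (3). ∎

**Lemma 6.** *Every unsafe bid has value at most $2p\,\widehat{\mathcal R}_{\rm fair}(S,p)$.*

*Proof.* Let $\beta>0$ be the value of an unsafe bid. Some family makes at least $p^2+1$ bids of value at least $\beta$. Keep only the intervals $J$ that make such a bid, and let $s\ge p+1$ be their number. Each makes at most $p+1-\beta/\pi_S(J)$ such bids, so

$$\beta\sum_J\frac1{\pi_S(J)}\le s(p+1)-p^2-1=(s-p)(p+1)+p-1\le2p(s-p).$$

Every menu misses at least $s-p$ of these intervals. An optimal fair lottery misses $J$ with probability at most $\widehat{\mathcal R}_{\rm fair}(S,p)/\pi_S(J)$. Therefore

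$$s-p\le\widehat{\mathcal R}_{\rm fair}(S,p)\sum_J\frac1{\pi_S(J)}.$$

Combining the two inequalities proves the lemma. ∎

Write $H_j=1+\frac12+\dots+\frac1j$.

**Theorem 3.** *There is a polynomial-time truthful mechanism that, for any number of groups, satisfies*

$$\max_kR_{G_k}(\mathcal M(S))\le(1+2pH_pH_n)\,\widehat{\mathcal R}_{\rm fair}(S,p).$$

*Proof.* Apply Lemma 2 to the rule (4), and write $v=\widehat{\mathcal R}_{\rm fair}(S,p)$. Fix a group $G$. Some menu $\mathbf c$ in the support of an optimal lottery has $R_G(\mathbf c)\le v$.

Order by type the members of $G$ who hold a given product $b\in\mathbf c$, and let $i$ be the $j$-th lowest. For $a<b$, the interval $(a,x_i]$ has priority at least $j(b-a)/|G|$. By Lemma 6, its $h$-th bid is safe unless $b-a\le2pv|G|/(hj)$. Hence

$$x_i-f_S(x_i)=\int_0^{x_i}\bigl(1-\phi_S((a,x_i])\bigr)\,da\le(x_i-b)+\frac1p\sum_{h=1}^p\frac{2pv|G|}{hj}=R_{x_i}(\mathbf c)+\frac{2H_p\,v\,|G|}{j}.$$

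A consumer who holds cash under $\mathbf c$ has regret at most $x_i=R_{x_i}(\mathbf c)$. Summing over $j$ and over the products, and dividing by $|G|$, gives the bound. The running time is verified in Appendix A.2. ∎

### 4.2 The Special Case of Singleton Groups

When every consumer is her own group, the objective is the largest individual regret. Here a lottery can be truthful at no cost.

**Theorem 4.** *For singleton groups there is a polynomial-time truthful mechanism with ratio 1 for ex ante fairness. Moreover, no coalition can misreport so that all of its members strictly gain.*

*Proof.* Let $v(S)=\widehat{\mathcal R}_{\rm fair}(S,p)$, which is the value of a linear program over the flows of Lemma 1. Let $\mathcal M(S)$ be the lottery of Lemma 1 for

$$f_S(y)=\max\{0,\ y-v(S)\}.$$

An optimal fair lottery meets these targets, so the lemma applies. Every consumer has regret at most $v(S)$.

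Suppose that a coalition changes $S$ to $S'$ and that each member $i$ strictly gains. Then

$$f_{S'}(x_i)\ge u_{\mathcal M(S')}(x_i)>f_S(x_i)\ge x_i-v(S).$$

This shows both that $v(S')<v(S)$ and that each member has true regret below $v(S)$. Non-members have regret at most $v(S')$. So $\mathcal M(S')$ gives every consumer of $S$ regret below $v(S)$, contradicting the definition of $v(S)$. ∎

Deterministic mechanisms do much worse, even against the easier *ex post* benchmark.

**Theorem 5.** *For singleton groups and $n>p$, the ratio $\alpha$ of any deterministic truthful mechanism for ex post fairness satisfies*

$$(\alpha+2)\ln(\alpha+1)\ge n-p.$$

*In particular, $\alpha=\Omega(n/\log n)$ whenever $n\ge2p$.*

*Proof.* See Appendix A.3. ∎

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4

Write $\Lambda=\mathcal R(S,\mathbf w,p)$ and assume that $Q$ is nonempty. Let $w(A)$ be the weight of a set $A$ of consumers, and let $w[s,t)$ be the weight of those with $x_i\in[s,t)$. Throughout, $x_i$ denotes the type of $i$ in $S$.

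The plan is to find a short window above $b$ in which every loss is bounded by an increment of one of two fixed monotone functions. The increments then telescope.

**Witnesses.** Let $y$ be the type of a member of $Q$, and suppose that $\rho=b-f_S(y)>0$. The infimum in (2) is attained. Indeed, if $\mathbf d$ is optimal for $S^{A\to y}$, then $u_{\mathbf d}(y)$ is either 0 or a type, since otherwise raising that product would improve $\mathbf d$.

Call a minimizing pair $(A,\mathbf d)$ a *witness* for $y$. Then $u_{\mathbf d}(y)=b-\rho$, so $\mathbf d$ has no product in $(b-\rho,y]$. Comparing $\mathbf d$ with $\mathbf c$ on $S^{A\to y}$ and cancelling $w(A)(y-b)$ gives

$$\rho\,w(A)+\sum_{i\notin A}w_iR_{x_i}(\mathbf d)\le\Lambda.\tag{5}$$

In particular,

$$\sum_{i=1}^nw_i\min\{\rho,R_{x_i}(\mathbf d)\}\le\Lambda.\tag{6}$$

If $\Lambda=0$, a consumer of type $y$ violates (6). In that case no such $y$ exists and the lemma holds. Assume from now on that $\Lambda>0$.

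**The window.** For $t\ge b$, define

$$W(t)=\max\Bigl\{w(U):\ U\subseteq\{i:x_i\ge t\},\ \sum_{i\in U}w_i(x_i-t)\le\Lambda\Bigr\}.$$

Note that $W(b)\ge w(Q)$. Starting from $z_0=b$, set $z_{j+1}=z_j+2\Lambda/W(z_j)$, and stop at the first $j$ with $W(z_{j+1})\le2W(z_j)$. The process stops because $W$ is bounded. For this $j$, put

$$z=z_{j+1},\qquad\delta=z-z_j,\qquad L=z-b,\qquad\mu^*=W(z).$$

Each step is less than half as long as the previous one, so

$$\delta\le L\le\frac{4\Lambda}{w(Q)},\qquad\mu^*\le\frac{4\Lambda}{\delta}.\tag{7}$$

The window $[b,z]$ may extend beyond $B$. This is harmless, since products above $B$ affect no consumer.

Consider a witness with $\rho>L$. We claim that

$$u_{\mathbf d}(z)\ge z-2\delta\qquad\text{and}\qquad u_{\mathbf d}(z)>y.\tag{8}$$

A set $U$ attaining $W(z_j)$ has weight $2\Lambda/\delta$, and its members above $z$ have weight at most $\Lambda/\delta$. So the consumers in $[z_j,z]$ have weight at least $\Lambda/\delta$. If $u_{\mathbf d}(z)<z_j-\delta$, all of them have regret greater than $\delta$. Since $\rho>\delta$, this contradicts (6), and the first inequality follows.

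It gives $u_{\mathbf d}(z)\ge z_j-\delta\ge b-L>b-\rho$. The second inequality follows because $\mathbf d$ has no product in $(b-\rho,y]$.

**Two inequalities inside the window.** For a nonempty finite set $E\subseteq[b,z]$ and $\mu\ge0$, define

$$\Psi_\mu(E)=\sum_{i:\,x_i\in[b,z]}w_iR_{x_i}(E\cup\{b\})+\mu\,(z-\max E).$$

This is the regret within the window when $b$ is offered for free and an extra consumer of weight $\mu$ sits at $z$.

For a witness with $\rho>L$, set

$$\sigma=\rho-L,\qquad E=\mathbf d\cap[b,z],\qquad e=\min E.$$

By (8), $E$ is nonempty, and $y<e\le z$. Let $\mu$ be the weight of the consumers $i\notin A$ with $x_i>z$ and $u_{\mathbf d}(x_i)=\max E$. By (5), they form a feasible set in the definition of $W(z)$, so $\mu\le\mu^*$.

Our first inequality is

$$\sigma\,w[y,e)+\Psi_{\mu^*}(E)\le9\Lambda.\tag{9}$$

For $x_i\in[b,e)$, the minimum in (6) equals $\rho$, which is at least $\sigma+R_{x_i}(E\cup\{b\})$. For $x_i\in[e,z]$, it equals $R_{x_i}(E\cup\{b\})$. Thus $\sigma w[y,e)+\Psi_0(E)\le\Lambda$. By (7) and (8), $\mu^*(z-\max E)\le8\Lambda$. Adding these proves (9).

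Our second inequality holds for every nonempty $E'\subseteq[b,z]$ with $|E'|\le|E|$ and $\min E'\le y$:

$$\sigma\,w[y,e)\le\Psi_\mu(E')-\Psi_\mu(E).\tag{10}$$

To prove it, replace $E$ by $E'$ in $\mathbf d$ and count the gains in return on $S^{A\to y}$. For $x_i\in[b,z]$, write

$$\gamma_i=u_{E'\cup\{b\}}(x_i)-u_{E\cup\{b\}}(x_i)\le L.$$

- A member of $A$ sits at $y$ and gains at least $\rho=L+\sigma$.
- A non-member with $x_i\in[b,\min E')$ gains $0=\gamma_i$.
- A non-member with $x_i\in[\min E',e)$ gains $\gamma_i+\rho$.
- A non-member with $x_i\in[e,z]$ gains $\gamma_i$.
- Non-members outside the window have total weighted gain $\mu(\max E'-\max E)$.

So every consumer with $x_i\in[b,z]$, whether or not she is in $A$, gains at least $\gamma_i$. If $x_i\in[y,e)$, she gains at least $\gamma_i+\sigma$. The total weighted gain is therefore at least

$$\sigma w[y,e)+\Psi_\mu(E)-\Psi_\mu(E').$$

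This is at most 0 because $\mathbf d$ is optimal for $S^{A\to y}$, which proves (10).

**Comparing different witnesses.** For $q\ge1$ and $t\in[b,z]$, let

$$V_{q,\mu}(t)=\min\{\Psi_\mu(E):\ \emptyset\ne E\subseteq[b,z],\ |E|\le q,\ \min E\le t\}.$$

The minimum exists, since each point of $E$ may be raised to the nearest type, $t$ or $z$. The function $V_{q,\mu}$ is nonnegative and non-increasing. The next claim says that its increments grow when there are fewer products or more weight at $z$.

**Claim 1.** *If $q\ge q'\ge1$, $\mu\le\mu'$ and $b\le t\le t'\le z$, then*

$$V_{q,\mu}(t)-V_{q,\mu}(t')\le V_{q',\mu'}(t)-V_{q',\mu'}(t').$$

*Proof.* Let $E$ attain $V_{q,\mu}(t')$ and let $E'$ attain $V_{q',\mu'}(t)$. List $E$ as $a_1\le\dots\le a_q$, repeating its largest point if necessary. List $E'$ as $a'_1\le\dots\le a'_q$, padding with $\infty$. Set $a_0=a'_0=b$.

Let $E^-$ and $E^+$ consist of the finite values among $\min\{a_l,a_l'\}$ and $\max\{a_l,a_l'\}$, respectively, for $1\le l\le q$. Then $E^-$ is feasible for $V_{q,\mu}(t)$ and $E^+$ is feasible for $V_{q',\mu'}(t')$. Also $\max E^+\ge\max E'$.

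For every $x\in[b,z]$,

$$u_{E^-\cup\{b\}}(x)+u_{E^+\cup\{b\}}(x)\ge u_{E\cup\{b\}}(x)+u_{E'\cup\{b\}}(x).$$

To see this, let $l$ and $l'$ be the last indices with $a_l\le x$ and $a'_{l'}\le x$. The right side is $a_l+a'_{l'}$. If $l=l'$, the two sides are equal. If $l<l'$, the left side is $a'_{l'}+\max\{a_l,a'_l\}$. The case $l>l'$ is symmetric.

Summing over the consumers in the window and the weight $\mu$ at $z$ gives

$$\Psi_\mu(E^-)+\Psi_\mu(E^+)\le\Psi_\mu(E)+\Psi_\mu(E').$$

Adding $(\mu'-\mu)(z-\max E^+)\le(\mu'-\mu)(z-\max E')$ yields

$$V_{q,\mu}(t)+V_{q',\mu'}(t')\le V_{q,\mu}(t')+V_{q',\mu'}(t).\qquad∎$$

**Telescoping.** Let $t_1$ be the lowest type in $Q$. Given $t_s$, stop if $b-f_S(t_s)\le L$. Otherwise choose a witness for $t_s$, with associated quantities $\sigma_s,E_s,e_s,\mu_s$, and set $q_s=|E_s|$. Let $t_{s+1}$ be the lowest type in $Q$ that is at least $e_s$, stopping if there is none.

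The intervals $[t_s,e_s)$ are disjoint and lie in increasing order in $[b,z]$. Put $\Delta_s=\sigma_sw[t_s,e_s)$. Since $f_S$ is non-decreasing, a member of $Q$ in $[t_s,e_s)$ has $b-f_S(x_i)\le L+\sigma_s$, and every remaining member has $b-f_S(x_i)\le L$. By (7),

$$\sum_{i\in Q}w_i\bigl(b-f_S(x_i)\bigr)\le L\,w(Q)+\sum_s\Delta_s\le4\Lambda+\sum_s\Delta_s.\tag{11}$$

If no witness was chosen, we are done. Otherwise, minimizing (10) over $E'$ and using $\Psi_{\mu_s}(E_s)\ge V_{q_s,\mu_s}(e_s)$ gives

$$\Delta_s\le V_{q_s,\mu_s}(t_s)-V_{q_s,\mu_s}(e_s).$$

Let $q=\min_sq_s$, and let $s^*$ be the first index attaining this minimum. Apply Claim 1 with $(q',\mu')=(q+1,\mu^*)$ for $s<s^*$ and with $(q',\mu')=(q,\mu^*)$ for $s>s^*$. The increments telescope:

$$\sum_{s<s^*}\Delta_s\le V_{q+1,\mu^*}(b),\qquad\sum_{s>s^*}\Delta_s\le V_{q,\mu^*}(e_{s^*})-V_{q,\mu^*}(z).$$

Adding $b$ to a set does not change its value under $\Psi_{\mu^*}$, so $V_{q+1,\mu^*}(b)\le V_{q,\mu^*}(z)$. Together with (9), this gives

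$$\sum_s\Delta_s\le\Delta_{s^*}+V_{q,\mu^*}(e_{s^*})\le\Delta_{s^*}+\Psi_{\mu^*}(E_{s^*})\le9\Lambda.$$

Substituting into (11) proves the lemma. ∎

### A.2 Running Time in Theorem 3

By Lemma 1, it suffices to compute each $f_S(y_j)$ exactly from rational types.

To test whether a bid of $I=(a,y_j]$ is safe, we need only consider competitors of the form $(y_l,y_{l'}]$. Indeed, take any family containing $I$ and discard the competitors that contain no type. Lower the right endpoint of each remaining competitor to the highest type it contains. Then lower its left endpoint to the nearest point of $\{y_0,\dots,y_m\}$ at or below it. The intervals remain disjoint, and no priority falls. Safety is therefore a weighted interval scheduling problem on $O(n^2)$ intervals, which dynamic programming solves in polynomial time.

As $a$ varies, the answer can change only where $a$ is a type, or where a bid of $I$ equals one of the $O(n^2p)$ competing bids. On $[0,y_j)$, the function $a\mapsto\pi_S((a,y_j])$ is continuous and strictly decreasing. It is the maximum of $g$ explicit piecewise linear functions. Hence the integrand in (4) is a step function with polynomially many rational breakpoints, each computable in polynomial time. Evaluating it between consecutive breakpoints gives the integral exactly. ∎

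### A.3 Proof of Theorem 5

Fix $p-1$ consumers at the types $j(\alpha+2)$ for $j=1,\dots,p-1$. The other $N=n-p+1$ consumers will have types in $(0,1]$.

The optimum is at most 1, so the mechanism must place a product within $\alpha$ below each fixed consumer. These products are distinct and exceed 1. Thus at most one product lies in $(0,1]$. Denote it by $c(S)$, with $c(S)=0$ if there is none.

Truthfulness has two consequences when one of the $N$ types is changed within $(0,1]$, turning $S$ into $S'$.

- **(a)** If the old type is 1, then $c(S')\le c(S)$. Otherwise that consumer would gain by lying at $S$.
- **(b)** If the new type is $y\ge c(S)>0$, then $c(S)\le c(S')\le y$. This holds because at $S'$ she can obtain $c(S)$ by reporting her old type.

Let $\theta=(\alpha+1)/(\alpha+2)$. Let $P_j$ be the profile in which the first $j$ of the $N$ consumers have type $\theta^j$ and the rest have type 1. We show by induction that $c(P_j)\le\theta^j$ for $0\le j\le N-1$. The case $j=0$ is immediate.

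Given the claim for $j\le N-2$, form $P'$ from $P_j$ by moving consumer $j+1$ to $\theta^{j+1}$. By (a), $c(P')\le\theta^j$. Form $P''$ from $P'$ by moving consumers $j+2,\dots,N$ to $\theta^j$, one at a time. By (a) and (b), $c(P'')=c(P')$.

The optimum for $P''$ is at most

$$\theta^j-\theta^{j+1}=\frac{\theta^{j+1}}{\alpha+1}.$$

So the mechanism cannot leave consumer $j+1$ with cash, and $0<c(P')=c(P'')\le\theta^{j+1}$. Now return to $P'$ and move the first $j$ consumers to $\theta^{j+1}$, one at a time. By (b), the product stays in $(0,\theta^{j+1}]$. The resulting profile is $P_{j+1}$, which completes the induction.

In $P_{N-1}$, the last consumer has regret at least $1-\theta^{N-1}$. Offering the product 1 and serving the fixed consumers exactly gives maximum regret $\theta^{N-1}$. Therefore

$$\alpha+1\ge\theta^{-(N-1)}\ge\exp\left(\frac{n-p}{\alpha+2}\right),$$

and taking logarithms proves the theorem. ∎
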